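# Purifying a network of continuously monitored oscillators: exact limits with phase symmetry, and periodic gains without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ oscillators with a quadratic Hamiltonian and local thermal baths. They are monitored by detectors of common efficiency and bounded total strength, which can be aimed at any collective quadrature and whose quality exceeds that of every bath. We ask whether a time-dependent or adaptive choice of quadratures can sustain a higher purity than every stationary mixture of measurements. For $n\ge2$ and sufficiently strong monitoring, we prove that it can if and only if the network is phase sensitive in the detector frame. For phase-insensitive networks we obtain a water-filling bound on the sustained purity that holds for every feedback rule, every initial state (Gaussian or not), and almost every record. The bound is attained for strong monitoring, and at every strength if the baths are identical. With identical baths and a thermal initial state, uniform monitoring of such a network also minimizes every Rényi entropy at every time. Finally, we construct phase-sensitive pairs of oscillators for which every stationary mixture sustains a purity close to zero, while a periodic protocol sustains a purity close to one.

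## I. Introduction

How well a continuous measurement purifies a system depends on which observable is measured, and when. For a qubit, adapting the observable accelerates purification [1], and optimal protocols are known [2]. Registers are harder, and the bounds obtained for them in Ref. [3] do not match. Oscillators have the advantage that the conditional covariance of a Gaussian state follows a Riccati equation [4,5].

Sabbagh, Movilla Miangolarra, Jordan, and Georgiou [6] recently used this equation to compare measurement-angle protocols for one damped oscillator. In an isotropic frame, all their strategies approach the performance of uniform angular averaging. They showed that this averaging is a Pontryagin extremal and left its global optimality open. They also raised three further issues: multimode systems, the role of symmetry, and the value of feedback for non-Gaussian states.

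Two neighboring problems reduce to convex programs. Wiseman and Doherty [7] optimized the stationary unravelling of a fixed linear master equation. Le Ny, Feron, and Dahleh [8] scheduled sensors among independent classical Kalman filters, and showed that no schedule improves on the best stationary mixture. Neither argument applies here, because choosing the measured quadrature also changes the backaction. Multimode cooling has been analyzed for particular feedback schemes [9,10], and pulsed measurements are an established means of squeezing and purification [11–13]. These works do not identify the optimum over all protocols.

We address this optimization for an arbitrary number of oscillators. A network is called *phase insensitive* if its Hamiltonian conserves the excitation number and the detector frame is not squeezed relative to the baths. Section II sets up the model and its standing assumption, under which we prove the following.

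*i) Arbitrary initial states (Sec. II C).* After an explicit transient, the conditional purity is bounded almost surely by that of a Riccati solution, whatever the initial state and feedback rule.

*ii) Reduction to scalar filters (Sec. III A).* In a phase-insensitive network started from its thermal state, every protocol is dominated by $n$ single-oscillator filters that exchange baths. The domination holds for each symplectic eigenvalue at each time.

*iii) Exact limits (Secs. III B and III C).* For such networks, uniform monitoring is optimal at all times if the baths are identical and the initial state is thermal. The case $n=1$ settles the optimality question of Ref. [6]. For unequal baths and strong monitoring, the best sustained purity follows a water-filling rule and does not depend on the Hamiltonian.

*iv) The converse (Sec. IV).* If $n\geq2$ and the network is phase sensitive, then for strong monitoring a sinusoidal protocol outperforms every stationary mixture. A separate family of examples shows that the gap can cover almost the whole range of purities.

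Thus, for strongly monitored networks, a single symmetry decides whether time dependence is useful. Section V discusses timescales and scope. All proofs are in the Appendix.

## II. Conditional dynamics of the network

### A. Stochastic master equation

Let $\hat X_j,\hat P_j$ be the dimensionless quadratures of oscillator $j$, and let $\hat a_j=(\hat X_j+i\hat P_j)/\sqrt2$. As in Ref. [6], the detectors refer to a frame that may be squeezed,

$$\hat x=(e^{s_1}\hat X_1,\,e^{-s_1}\hat P_1,\dots,e^{s_n}\hat X_n,\,e^{-s_n}\hat P_n)^\top .$$

The Hamiltonian is $\hat H=\frac\hbar2\hat x^\top H\hat x$, with $H$ any real symmetric matrix. Finitely many detectors of efficiency $0<\eta\le1$ measure quadratures $u_l^\top\hat x$, where $|u_l|=1$, with strengths satisfying $\sum_lk_l\le k$. With the usual Lindblad and measurement superoperators [5,6],

$$
\begin{aligned}
d\hat\rho={}&\frac1{i\hbar}[\hat H,\hat\rho]\,dt+\sum_j2\kappa_j\big[(\bar n_j+1)\mathcal D[\hat a_j]+\bar n_j\mathcal D[\hat a_j^\dagger]\big]\hat\rho\,dt\\
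&+\sum_l\Big[\frac{k_l}4\mathcal D[u_l^\top\hat x]\hat\rho\,dt+\frac{\sqrt{\eta k_l}}2\mathcal H[u_l^\top\hat x]\hat\rho\,dW^l\Big].
\end{aligned}\tag{1}
$$

Throughout, we assume

$$\kappa_j>0,\qquad \zeta_j:=\sqrt\eta\,(2\bar n_j+1)>1 .\tag{2}$$

The second inequality is the quality condition $q>1$ of Ref. [6], imposed on each bath.

The control is summarized by the matrix

$$C=\sum_l\frac{k_l}{k}u_lu_l^\top,\qquad C\ge0,\quad \operatorname{tr}C\le1 ,$$

and every such $C$ is allowed. A *protocol* chooses the directions and strengths as measurable causal functions of time and of the record. A *stationary mixture* has constant $C$. A single detector approximates any stationary mixture, or any continuous periodic protocol, by rapid switching (Appendix A). For $n=1$, the stationary mixtures of unit trace are the averaged vibrational protocols of Ref. [6].

Our figure of merit is the *sustained purity*

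$$\bar p:=\limsup_{T\to\infty}\exp\Big[\frac1T\int_0^T\ln p_t\,dt\Big],\qquad p_t=\operatorname{tr}\hat\rho_t^2 .$$

### B. Gaussian states

Define

$$J=\bigoplus_j\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Lambda=iJ,\qquad \Gamma=\bigoplus_j\kappa_jI_2,\qquad A=-JH-\Gamma,$$

$$D=\bigoplus_j2\kappa_j\zeta_j\operatorname{diag}(e^{2s_j},e^{-2s_j}),\qquad g=\frac{\sqrt\eta\,k}2 .$$

Equation (1) preserves Gaussian states [4,5]. If $\Sigma_t$ is the covariance of $\hat x$, then along the realized controls $Z_t=2\sqrt\eta\,\Sigma_t$ obeys

$$\dot Z=F(Z):=AZ+ZA^\top+D+g\,(JCJ^\top-ZCZ).\tag{3}$$

Writing $\nu_1\le\dots\le\nu_n$ for the symplectic eigenvalues of $Z$, we have [14]

$$p=\frac{\eta^{n/2}}{\sqrt{\det Z}}=\prod_i\frac{\sqrt\eta}{\nu_i}.$$

The matrix inequality $Z>\Lambda$ is equivalent to $\nu_1>1$. Assumption (2) gives

$$d:=\lambda_{\min}(D-2\Gamma\Lambda)>0 .$$

We write $p_{\rm st}$ for the largest purity sustained by a stationary mixture. This value, like every value that we call attained, refers to a Gaussian initial state and does not depend on which one.

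The network is *phase insensitive* if all $s_j=0$ and $HJ=JH$. Equivalently, $A$ and $D$ commute with $J$. Otherwise it is *phase sensitive*. In Propositions 1–3 and in the upper bound of Proposition 4, $H$ may itself be a bounded causal function of time and of the record. Elsewhere it is constant.

### C. Arbitrary initial states

For a non-Gaussian state, the purity is random even when the controls are fixed, and feedback could try to exploit its fluctuations. The next proposition shows that Eq. (3) nevertheless provides a ceiling. Its proof represents conditional states as outputs of a Gaussian channel, a device used in the study of Gaussian discord [15].

**Proposition 1.** *Let $Z^0_t$, $t\ge2/d$, solve Eq. (3) along the realized controls, with $Z^0_{2/d}=0$. For every protocol, every initial state, and every $t\ge4/d$, one has $Z_t^0>\Lambda$ and, almost surely,*

$$p_t\le\frac{\eta^{n/2}}{\sqrt{\det Z_t^0}} .$$

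## III. Phase-insensitive networks

### A. Reduction to scalar filters

Consider first a restricted way of running the experiment. The oscillators are kept in a product of unsqueezed states, $Z=\bigoplus_iy_iI_2$. State $i$ receives a fraction $c_i$ of the measurement strength, divided equally between its two quadratures. Rapid swaps place it in bath $j$ for a fraction $B_{ij}$ of the time. Equation (3) then becomes

$$\dot y_i=\sum_jB_{ij}\,2\kappa_j(\zeta_j-y_i)-\frac g2\,c_i\,(y_i^2-1),\tag{4}$$

where $B$ is doubly stochastic, $c_i\ge0$, and $\sum_ic_i\le1$.

A general protocol can also squeeze and entangle the oscillators, and a squeezed state can be purified faster by measuring its broad direction. It turns out that this never repays the measurement spent on the squeezing.

**Proposition 2.** *Let the network be phase insensitive, and let $Z_t$ solve Eq. (3) under any protocol, with $Z_0>\Lambda$. Then there are measurable causal controls $B_t,c_t$ as above, and a solution of Eq. (4), such that*

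$$1<y_i(t)\le\nu_i(t)\qquad\text{for all }i\text{ and all }t\ge0 .$$

*If $Z_0$ commutes with $J$, as the thermal state $\bigoplus_j\zeta_jI_2$ does, then $y_i(0)=\nu_i(0)$.*

The proof replaces the symplectic eigenvalues, which are the positive roots of $\det(Z-z\Lambda)$, by the positive roots $z_i$ of

$$\det\big(Z-zQ_++z^{-1}Q_-\big)=0,\qquad Q_\pm=\tfrac12(I\pm\Lambda).\tag{5}$$

These roots lie below the $\nu_i$ and agree with them on unsqueezed states. They count squeezing as purification already achieved, and for this reason they obey a closed differential inequality.

### B. Identical baths

Suppose that $\kappa_j=\kappa$ and $\zeta_j=\zeta$. Swaps are then unnecessary, and a convexity argument determines the best allocation.

**Proposition 3.** *Let the network be phase insensitive, with identical baths and a thermal initial state. At every time and for every record, no protocol gives a smaller Rényi entropy of any order $\alpha>0$, or a smaller total variance $\operatorname{tr}\Sigma_t$, than uniform monitoring $C=I/2n$. This includes the von Neumann entropy and $-\ln p_t$.*

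*The same bounds hold for two detectors that measure conjugate quadratures $u_t^\top\hat x$ and $(Ju_t)^\top\hat x$, with fixed specifications satisfying $(k_1-k_2)(\eta_1-\eta_2)\ge0$. In that case $k=k_1+k_2$, and $\eta=(\eta_1k_1+\eta_2k_2)/k$ is assumed to satisfy Eq. (2).*

Under uniform monitoring, with $h=g/2n$, the purity converges to

$$\left[\sqrt\eta\;\frac{\kappa+\sqrt{\kappa^2+h^2+2\kappa\zeta h}}{h+2\kappa\zeta}\right]^n .$$

For $n=1$ this is the fast-rate purity $p_{\rm fr}$ of Ref. [6], and Proposition 3 shows that the extremal found there is globally optimal on every horizon. The variance bound also limits feedback cooling, since the mean number of excitations is at least $(\operatorname{tr}\Sigma_t-n)/2$.

### C. Unequal baths

Holding oscillator $j$ at the value $y$ requires $gc_j/2=\varphi_j(y)$, where

$$\varphi_j(y):=\frac{2\kappa_j(\zeta_j-y)}{y^2-1}.$$

Equalizing the marginal gains in log-purity leads to the water-filling equations

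$$(y_j^2-1)^2=2\mu\kappa_j\,y_j\,(2\zeta_jy_j-y_j^2-1),\qquad\sum_j\varphi_j(y_j)=\frac g2 .\tag{6}$$

**Proposition 4.** *Let the network be phase insensitive. Equations (6) have a unique solution with $\mu>0$ and $y_j=y_j^\star>1$. For every protocol and every initial state, almost surely,*

$$\bar p\le p_{\rm wf}:=\prod_j\frac{\sqrt\eta}{y_j^\star}.$$

*For constant $H$ with $2\times2$ blocks $H_{ij}$, a stationary mixture attains $p_{\rm wf}$ whenever*

$$\varphi_j(y_j^\star)\ge\sum_{i\ne j}\|H_{ij}\|\,\frac{|y_i^\star-y_j^\star|}{y_i^\star y_j^\star-1}\qquad\text{for all }j.\tag{7}$$

*Condition (7) holds for all sufficiently large $k$, and for all $k$ if the baths are identical.*

The Hamiltonian affects which mixture is optimal, but it does not enter $p_{\rm wf}$. As $k\to\infty$, Eq. (6) assigns to oscillator $j$ a share proportional to $\sqrt{\kappa_j(\zeta_j-1)}$, and

$$\ln\frac{\eta^{n/2}}{p_{\rm wf}}\sim\frac4{\sqrt\eta\,k}\Big(\sum_j\sqrt{\kappa_j(\zeta_j-1)}\Big)^2 .$$

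## IV. Impact of phase sensitivity

### A. Strong monitoring

Without the backaction term in Eq. (3), different measurements act on $Z$ by commuting flows. With it, their order matters. Modulating two noncommuting quadratures out of phase at frequency $\Omega$ generates an effective Hamiltonian of order $1/\Omega$, whose sign follows that of $\Omega$.

When $n\ge2$, the total strength can be held fixed during this modulation by diverting the excess to a third quadrature that commutes with both. A stationary optimum of full rank must then be insensitive, to first order, to every quadratic Hamiltonian. This is an instance of the conditions of Goh [16] and of periodic optimization [17]. We show that for strong monitoring it forces phase insensitivity.

**Proposition 5.** *Let $n\ge2$ and let the network be phase sensitive. For all sufficiently large $k$, there is an open-loop protocol*

$$C_t=C_\star+\epsilon\,(C_1\cos\Omega t+C_2\sin\Omega t),\qquad\operatorname{tr}C_1=\operatorname{tr}C_2=0,\tag{8}$$

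*whose sustained purity is strictly larger than $p_{\rm st}$.*

This applies to two uncoupled copies of the anisotropic oscillator of Ref. [6] that share a detector. It also applies to oscillators joined by a spring $\hat X_1\hat X_2$, even when all $s_j=0$. Propositions 4 and 5 together give our main result.

**Theorem.** *Fix $\eta$ and a time-independent network of $n\ge2$ oscillators satisfying Eq. (2). There is a $k_0$ such that, for every $k\ge k_0$, a stationary mixture maximizes the sustained purity among all protocols if and only if the network is phase insensitive. In that case the maximum is $p_{\rm wf}$.*

### B. Size of the gain

The gain in Proposition 5 is found perturbatively and may be small. For other parameters it can be as large as possible. The following construction adapts stroboscopic backaction evasion [11,13] to the purification of a second oscillator through a first one.

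**Proposition 6.** *For every $\epsilon>0$ there are two coupled oscillators satisfying Eq. (2), and a detector with $\eta=1$, such that $p_{\rm st}<\epsilon$ while a periodic protocol sustains $\bar p>1-\epsilon$. This protocol only switches the detector between $\hat X_1$ and $\hat P_1$.*

## V. Physical timescales and conclusions

*Physical timescales.* When all $s_j=0$, the transient in Proposition 1 lasts $4/d=2/\min_j\kappa_j(\zeta_j-1)$. For hot baths, this is of the order of the longest thermal decoherence time. It does not depend on the Hamiltonian, the measurement strength, or the initial state. The modulation in Proposition 5 is fast, but its frequency must stay finite, because the gain disappears in the averaging limit.

*Conclusions.* In a phase-insensitive network with identical baths or strong monitoring, no use of squeezing, entanglement, feedback, or non-Gaussian initial states sustains more purity than an explicit stationary mixture. In every other strongly monitored network of at least two oscillators, stationary mixtures are suboptimal.

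Our results concern the quadrature readouts of Eq. (1), under assumption (2). We have not determined the optimal protocol for phase-sensitive networks, and Proposition 5 makes no claim for $n=1$. For unequal baths and weak monitoring, $p_{\rm wf}$ is only shown to be an upper bound. If some collective quadratures are inaccessible, the upper bounds remain valid but need not be attained.

## Appendix: Proofs

### A. Riccati preliminaries

By Williamson's theorem [14], a real $Z>0$ equals $S\nu S^\top$, with $S$ symplectic and $\nu=\bigoplus_i\nu_iI_2$. Hence

$$Z-z\Lambda=S(\nu-z\Lambda)S^\top,\qquad JZJ^\top=S^{-\top}\nu S^{-1},\qquad JZ^{-1}J^\top=S\nu^{-1}S^\top.\tag{A1}$$

*Comparison.* We allow Hermitian arguments in $F$. With $\Delta=Z_1-Z_2$ and $M=A-\frac g2(Z_1+Z_2)C$,

$$F(Z_1)-F(Z_2)=M\Delta+\Delta M^\dagger .$$

By variation of constants, a supersolution ($\dot Z\ge F(Z)$) that starts above a subsolution stays above it. The order becomes strict if one of the differential inequalities has a uniform margin.

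*A barrier.* Since $A\Lambda+\Lambda A^\top=-2\Gamma\Lambda$ and $\Lambda C\Lambda=JCJ^\top$, for $|\theta|\le1$ we have

$$F(\theta\Lambda)=D-2\theta\Gamma\Lambda+g(1-\theta^2)JCJ^\top\ge dI.\tag{A2}$$

Here $D\mp2\Gamma\Lambda$ are complex conjugates, so both are at least $dI$. Thus $\theta_t\Lambda$ is a strict subsolution whenever $|\theta_t|\le1$ and $|\dot\theta_t|\le d/2$.

In particular, $Z>\Lambda$ is preserved, and any solution with $Z\ge0$ satisfies $Z>\Lambda$ after a further time $2/d$. Nonnegative stationary solutions therefore satisfy $Z>\Lambda$. Evaluating $F(Z)=0$ on a lowest eigenvector of such a solution also gives

$$d\le2\|A\|\lambda_{\min}(Z)+g\,\lambda_{\min}(Z)^2 .\tag{A3}$$

*Attraction.* Let $Z_t>0$ be a bounded solution, and put $\gamma=d/\sup_t\|Z_t\|$. If $c_t>0$ solves $\dot c=-\gamma(c-1)$, then

$$\frac{d}{dt}(cZ)-F(cZ)=(c-1)\big[D-\gamma Z+gJCJ^\top+gc\,ZCZ\big].$$

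The bracket is nonnegative. Every other positive solution is therefore trapped between two such multiples of $Z_t$, and converges to $Z_t$ exponentially. For a periodic solution, the same estimate shows that the derivative of the period map has spectral radius below one.

For constant $C$, the solution started from zero is nondecreasing. Either it converges to a stationary solution, or its determinant diverges and $\bar p=0$.

*One detector.* A continuous periodic $C_t$ is a weak-$*$ limit of periodic protocols that measure one quadrature at a time. The Riccati flow is the linear-fractional action of a linear system whose coefficients are affine in $C$. The flows over one period therefore converge, together with their derivatives in the initial condition. An attracting periodic solution persists, and the sustained purities converge.

### B. Proposition 1

Attach $n$ idle reference modes, and start each system–reference pair in a two-mode squeezed vacuum. The joint conditional state $\Psi_t$ is Gaussian. Let $\Sigma$, $\Xi$, and $V$ be the system, cross, and reference blocks of its covariance. Initially $\Sigma=V=\sigma I$ with $\sigma>1/2$, and $\Xi=\sqrt{\sigma^2-1/4}\,\bigoplus\operatorname{diag}(1,-1)$. Define

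$$G:=\Sigma-\Xi\,(V-\Lambda/2)^{-1}\Xi^\top,\qquad G_0=\Lambda/2 .$$

*Evolution of $G$.* The joint Riccati equation gives

$$\dot\Xi=(A-\eta k\Sigma C)\Xi,\qquad\dot V=-\eta k\,\Xi^\top C\,\Xi .$$

Substitution shows that $2\sqrt\eta\,G$ solves Eq. (3) as long as $V>\Lambda/2$. On that interval, the joint uncertainty relation gives $G\ge\Lambda/2$. Hence

$$\frac d{dt}\ln\det(V-\Lambda/2)=-\eta k\operatorname{tr}[C(\Sigma-G)]$$

is bounded on bounded time intervals, so $V>\Lambda/2$ at all times.

Apply Eq. (A2) with $\theta$ decreasing linearly from $\sqrt\eta$ to $0$. This gives $G_{2/d}\ge0$. By comparison, $2\sqrt\eta\,G_t\ge Z_t^0$ thereafter, and so

$$2\sqrt\eta\operatorname{Re}G_t\ge Z_t^0 .\tag{A4}$$

The barrier also gives $Z_t^0>\Lambda$ for $t\ge4/d$.

*Postselected states.* Take a Gaussian purification of $\Psi_t$. Up to local Gaussian unitaries, a bipartite pure Gaussian state is a product of two-mode squeezed vacua and single-mode vacua [18]. Apply this to the reference and its complement. The system quadratures then decompose as

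$$\hat x=L\hat x'+L''\hat x''+\text{const},$$

where the $n$ modes $\hat x'$ purify the reference, and the modes $\hat x''$ are in an uncorrelated vacuum.

In the Williamson frame of the reference, $V=\bigoplus\sigma_jI_2$ and $\Xi=L\bigoplus\sqrt{\sigma_j^2-1/4}\,\operatorname{diag}(1,-1)$. The change of frame leaves $G$ unchanged. The covariance of $L''\hat x''$ is therefore

$$\Sigma-LVL^\top=\operatorname{Re}G .$$

Postselecting the reference with any bounded positive operator $\hat E$ leaves $\hat x''$ in its uncorrelated vacuum. The characteristic function of the resulting system state thus satisfies $|\chi(\xi)|\le\exp(-\xi^\top\operatorname{Re}G\,\xi/2)$. By Eq. (A4), its purity obeys

$$\frac1{(2\pi)^n}\int|\chi|^2d\xi\le\det(2\operatorname{Re}G_t)^{-1/2}\le\frac{\eta^{n/2}}{\sqrt{\det Z_t^0}} .\tag{A5}$$

*Arbitrary states.* If $\hat\rho_0$ is supported on finitely many number states of the modes $\hat x$, then $\hat\rho_0=\operatorname{tr}_{\rm ref}(\hat E\Psi_0)$ for some bounded $\hat E\ge0$. For a fixed protocol, the unnormalized conditional state is linear in the initial state. Hence $\hat\rho_t\propto\operatorname{tr}_{\rm ref}(\hat E\Psi_t)$ for almost every record, and Eq. (A5) applies.

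A general $\hat\rho_0$ is a trace-norm limit of such states. The unnormalized conditional states then converge in trace norm integrated over records, so a subsequence converges for almost every record. Since $Z_t^0$ depends only on the record, the bound passes to the limit. ∎

### C. Proposition 2

*Step 1: a Hermitian matrix for the roots (5).* Let $Z>\Lambda$ be real. The matrix $T=Q_++Q_-Z$ is invertible, because $Q_-ZQ_-$ is positive on the range of $Q_-$. Define

$$Z^\sharp:=(Q_+Z-Q_-)\,T^{-1},$$

which is a signed principal pivot transform of $Z$ [19]. Since

$$T^\dagger Z^\sharp T=Q_+ZQ_+-Q_-ZQ_-,$$

the matrix $Z^\sharp$ is Hermitian, with $n$ positive eigenvalues $z_1\le\dots\le z_n$ and $n$ negative ones.

Write $v_\pm=Q_\pm v$ and $w=T^{-1}v$. The equation $Z^\sharp v=zv$ is equivalent to

$$w=v_+-zv_-,\qquad Zw=zv_++v_- .\tag{A6}$$

Thus, for $z>0$, the eigenspace corresponds to the kernel of $N(z):=Z-zQ_++z^{-1}Q_-$.

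The matrix $N(z)$ is strictly decreasing in $z$ and positive for small $z$. It therefore has exactly $\#\{i:z_i\le z\}$ nonpositive eigenvalues. Moreover, $N(1)=Z-\Lambda>0$, and $N(z)\le Z-z\Lambda$ for $z\ge1$. By Eq. (A1), the last matrix has $\#\{i:\nu_i\le z\}$ nonpositive eigenvalues. Hence

$$1<z_i\le\nu_i .\tag{A7}$$

If $Z$ commutes with $J$, then both $z_i$ and $\nu_i$ are the eigenvalues of $Z$ on the range of $Q_+$, so they coincide.

*Step 2: a sum rule.* Complex conjugation exchanges $Q_+$ and $Q_-$. Conjugating Eq. (A6) shows that $\tilde v:=\overline{v_+}-\overline{v_-}$ is an eigenvector of $Z^\sharp$ with eigenvalue $-1/z$. The map $v\mapsto\tilde v$ is antiunitary. So if $v_1,\dots,v_n$ are orthonormal eigenvectors for $z_1,\dots,z_n$, the vectors $v_i,\tilde v_i$ form an orthonormal basis of $\mathbb C^{2n}$.

A real symmetric $M$ that commutes with $J$ satisfies $\tilde v^\dagger M\tilde v=v^\dagger Mv$. Therefore

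$$\sum_iv_i^\dagger Mv_i=\tfrac12\operatorname{tr}M .$$

Let $E_j$ be the projection onto the coordinates of oscillator $j$. Set

$$B_{ij}=v_i^\dagger E_jv_i,\qquad c_i=2\,v_i^\dagger\bar Cv_i,\qquad\bar C=\tfrac12(C+JCJ^\top)=Q_+CQ_++Q_-CQ_- .$$

By the sum rule, $B$ is doubly stochastic and $\sum_ic_i=\operatorname{tr}C\le1$. When an eigenvalue is repeated, we average $B_{ij}$ and $c_i$ over the corresponding indices $i$. This preserves both properties and makes $B$ and $c$ Borel functions of $(Z,C)$.

*Step 3: the differential inequality.* Differentiating $Z^\sharp T=Q_+Z-Q_-$ gives $\dot Z^\sharp T=(Q_+-Z^\sharp Q_-)\dot Z$. For an eigenvector as in Eq. (A6), it follows that

$$v^\dagger\dot Z^\sharp v=w^\dagger\dot Zw .$$

We evaluate the terms of Eq. (3), using Eq. (A6) and $\Lambda w=v_++zv_-$. Since $A$ and $D$ commute with $Q_\pm$, and $A+A^\top=-2\Gamma$,

$$
\begin{aligned}
w^\dagger(AZ+ZA^\top)w&=-2z\,(v_+^\dagger\Gamma v_+-v_-^\dagger\Gamma v_-),\\
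w^\dagger Dw&=v_+^\dagger Dv_++z^2\,v_-^\dagger Dv_-,\\
w^\dagger(JCJ^\top-ZCZ)w&=(v_++zv_-)^\dagger C(v_++zv_-)-(zv_++v_-)^\dagger C(zv_++v_-)\\
&=-(z^2-1)(v_+^\dagger Cv_+-v_-^\dagger Cv_-).
\end{aligned}
$$

The cross terms, which carry the phase-sensitive part of the measurement, have cancelled. As $z>1$, we obtain

$$v^\dagger\dot Z^\sharp v\ \ge\ v^\dagger(D-2z\Gamma)v-g(z^2-1)\,v^\dagger\bar Cv .\tag{A8}$$

The functions $z_i(t)$ are locally Lipschitz. For almost every $t$, coinciding eigenvalues have equal derivatives, and the sum of those derivatives is the trace of $\dot Z^\sharp$ on the common eigenspace. Averaging Eq. (A8) over that eigenspace gives

$$\dot z_i\ge\sum_jB_{ij}\,2\kappa_j(\zeta_j-z_i)-\frac g2c_i(z_i^2-1).$$

Let $y_i$ solve Eq. (4) with these controls and $y_i(0)=z_i(0)$. Scalar comparison gives $y_i\le z_i$, and Eq. (2) keeps $y_i$ above $1$. Equation (A7) completes the proof. ∎

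### D. Proposition 3

Put $y_i=\coth b_i$ with $b_i>0$. Equation (4) becomes

$$\dot b_i=\frac g2c_i-\sum_jB_{ij}\,\varphi_j(\coth b_i),\tag{A9}$$

where

$$\varphi_j(\coth b)=\kappa_j\big[\zeta_j(\cosh2b-1)-\sinh2b\big]$$

is strictly convex in $b$, because $\zeta_j>1$. For identical baths, Jensen's inequality shows that the mean $\bar b$ of the $b_i$ satisfies

$$\dot{\bar b}\le\frac g{2n}-\varphi(\coth\bar b).$$

Uniform monitoring keeps $Z_t=\coth(b_t^{\rm u})I$, where $b^{\rm u}$ solves this relation with equality and has the same initial value. Hence $\bar b_t\le b_t^{\rm u}$.

Suppose that $f$ is increasing on $(1,\infty)$ and that $(z^2-1)f'(z)$ is nondecreasing. Equivalently, $f(\coth b)$ is decreasing and convex in $b$. Then

$$\sum_if(\nu_i)\ge\sum_if(\coth b_i)\ge nf(\coth\bar b)\ge nf(\coth b^{\rm u}).$$

The choice $f(z)=z$ proves the variance bound, since $\operatorname{tr}Z\ge2\sum_i\nu_i$.

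The Rényi entropy is $\sum_ih_\alpha(\nu_i/\sqrt\eta)$, where

$$h_\alpha(\coth\beta)=\frac{\ln(1-e^{-2\alpha\beta})-\alpha\ln(1-e^{-2\beta})}{\alpha-1}.$$

This expression decreases with $\beta$. Its second derivative is

$$\frac\alpha{\alpha-1}\Big[\frac1{\sinh^2\beta}-\frac\alpha{\sinh^2\alpha\beta}\Big]\ge0,$$

because $\alpha/\sinh^2\alpha\beta$ decreases with $\alpha$. Thus $(x^2-1)h_\alpha'(x)$ is nonnegative and nondecreasing. For $f(z)=h_\alpha(x)$ with $x=z/\sqrt\eta$,

$$(z^2-1)f'(z)=\eta^{-1/2}\,(x^2-1)h_\alpha'(x)\,\Big[\eta-\frac{1-\eta}{x^2-1}\Big].$$

For $z>1$ this is a product of nonnegative nondecreasing functions, as required. The case $\alpha=1$ follows by continuity.

*Conjugate detectors.* Let $k_1>k_2$ and $\eta_1\ge\eta_2$. Scale the covariance with

$$\eta_*=\frac{\eta_1k_1-\eta_2k_2}{k_1-k_2}\ge\eta$$

in place of $\eta$. This is allowed because Appendix C does not use $\eta\le1$. The covariance equation is then Eq. (3) with

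$$g_*=\frac{\eta k}{2\sqrt{\eta_*}},\qquad C=\frac{\eta_1k_1uu^\top+\eta_2k_2Juu^\top J^\top}{\eta k},$$

and with an additional diffusion term $g_*(m^2-1)\bar C$, where $m^2=\eta_*/\eta\ge1$.

This term is nonnegative and commutes with $J$. In Step 3 it therefore adds at least $\frac12g_*(m^2-1)c_i$ to $\dot z_i$. The variables $z_i/m$ then obey the differential inequality of Step 3 with the parameters $(\eta,k)$, and the argument above applies to them. The case $k_1=k_2$ follows by continuity in the strengths. ∎

### E. Proposition 4

For $\mu>0$, the function $\ln\coth b+\mu\varphi_j(\coth b)$ is strictly convex and diverges at both ends of $(0,\infty)$. Its unique minimizer is characterized by the first equation in (6). The value of $\varphi_j$ at the minimizer is continuous and strictly decreasing in $\mu$. It tends to $+\infty$ as $\mu\to0$, and to $\min\varphi_j<0$ as $\mu\to\infty$. Equations (6) therefore have a unique solution, and

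$$\ln y+\mu\varphi_j(y)\ge\ln y_j^\star+\mu\varphi_j(y_j^\star)\qquad\text{for all }y>1.$$

Apply Proposition 2 to $Z_t^0$, starting at $t_0=4/d$. Put $y=y_i$ in the last inequality, multiply by $B_{ij}$, and sum over $i$ and $j$. With Eq. (A9), this gives

$$\sum_i\ln y_i\ge\sum_j\ln y_j^\star+\mu\Big[\frac g2-\sum_{i,j}B_{ij}\varphi_j(y_i)\Big]\ge\sum_j\ln y_j^\star+\mu\sum_i\dot b_i .$$

By Fubini's theorem, Proposition 1 holds almost surely for almost every $t\geq t_0$. Since $b_i(T)>0$,

$$\int_{t_0}^T\ln p_t\,dt\le(T-t_0)\ln p_{\rm wf}+\mu\sum_ib_i(t_0).$$

This proves the bound.

For attainment, take $Z=\bigoplus_jy_j^\star I_2$ and define $C$ by its blocks,

$$gC_{jj}=\varphi_j(y_j^\star)I_2,\qquad gC_{ij}=\frac{y_i^\star-y_j^\star}{y_i^\star y_j^\star-1}\,(JH)_{ij}\quad(i\ne j).$$

This matrix is symmetric, since $JH$ is antisymmetric. It commutes with $J$ and has unit trace. Condition (7) makes it nonnegative, by block diagonal dominance. The $(i,j)$ block of $F(Z)$ is

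$$(y_i^\star-y_j^\star)(JH)_{ij}+2\kappa_j(\zeta_j-y_j^\star)\delta_{ij}I_2-g(y_i^\star y_j^\star-1)C_{ij}=0 .$$

So $Z$ is stationary, and it is attracting by Appendix A.

The fractions in Eq. (7) are less than one, while each $\varphi_j(y_j^\star)\to\infty$ as $g\to\infty$. For identical baths, the right side vanishes and the left side equals $g/2n$. ∎

### F. Proposition 5

*Step 1: the best stationary mixture has full rank.* For $C=I/2n$,

$$F(zI)\le\big[2z\|A\|+\|D\|-g(z^2-1)/2n\big]I\le0$$

for some $z=1+O(1/g)$. This mixture therefore has a stationary solution below $zI$. By Eq. (A3), the stationary pairs $(C,Z)$ with $\det Z\le z^{2n}$ form a compact set. Hence a best pair $(C_\star,Z)$ exists. All its $\nu_i$ exceed one and their product is at most $z^n$, so

$$\delta:=\nu_n^2-1=O(1/g).$$

Suppose that $C_\star u=0$ for a real unit vector $u$. With $\Delta=Z-\Lambda>0$, stationarity reads

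$$0=F(\Lambda)+A\Delta+\Delta A^\top-g(\Lambda C_\star\Delta+\Delta C_\star\Lambda+\Delta C_\star\Delta).$$

Evaluate this on $w=\Delta^{-1}u$. The last three terms vanish, and Eq. (A2) gives $d|w|^2\le2\|A\||w|$. Thus $u^\top\Delta^{-1}u\le2\|A\|/d$.

On the other hand, Eq. (A1) gives

$$\operatorname{Re}\Delta^{-1}=S^{-\top}\nu(\nu^2-I)^{-1}S^{-1}\ge JZJ^\top/\delta .$$

It follows that $\lambda_{\min}(Z)\le2\|A\|\delta/d=O(1/g)$, which contradicts Eq. (A3) for large $g$. Hence $C_\star>0$.

*Step 2: the first variation.* The matrix $\bar A=A-gZC_\star$ is Hurwitz, because $\bar AZ+Z\bar A^\top\le-D$. Let $\Pi>0$ solve

$$Z^{-1}+\Pi\bar A+\bar A^\top\Pi=0 .\tag{A10}$$

Put $L(C')=JC'J^\top-ZC'Z$. The derivative of the stationary value of $\ln\det Z$ in the direction $C'$ is $g\operatorname{tr}[\Pi L(C')]$. It vanishes for every traceless symmetric $C'$, so

$$Z\Pi Z+J\Pi J=mI\tag{A11}$$

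for some scalar $m$. Multiplying by $Z^{-1}$ and taking the trace gives

$$m\operatorname{tr}Z^{-1}=\operatorname{tr}\big[\Pi\,S(\nu-\nu^{-1})S^\top\big]>0 .$$

Hence $m>0$.

*Step 3: the second variation.* For small $\epsilon$, protocol (8) is admissible. By the implicit function theorem it has a periodic solution $Z_t=Z+\epsilon Z_t'+O(\epsilon^2)$. Writing $C_t'=C_1\cos\Omega t+C_2\sin\Omega t$, we have

$$\dot Z'=\bar AZ'+Z'\bar A^\top+gL(C_t'),$$

and hence, for large $|\Omega|$,

$$Z_t'=\frac g\Omega\big[L(C_1)\sin\Omega t-L(C_2)\cos\Omega t\big]+O(\Omega^{-2}).$$

The period average of $\dot Z_t$ vanishes, so $\ln\det Z_t$ has the same average as $\ln\det Z_t+\operatorname{tr}[\Pi F(Z_t)]$. In the latter expression, the terms linear in $Z_t-Z$ and in $C_t-C_\star$ vanish, by Eqs. (A10) and (A11). Its coefficient of $\epsilon^2$ is the average of

$$-\tfrac12\operatorname{tr}\big[(Z^{-1}Z')^2\big]-g\operatorname{tr}(\Pi Z'C_\star Z')-2g\operatorname{tr}(\Pi ZC'Z').$$

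The first two terms are $O(\Omega^{-2})$. In the third, the contributions $\operatorname{tr}(\Pi ZC_1ZC_2Z)$ and $\operatorname{tr}(\Pi ZC_2ZC_1Z)$ cancel by transposition. The coefficient is therefore

$$\frac{g^2}\Omega\operatorname{tr}\big[J^\top\Pi Z\,(C_1JC_2-C_2JC_1)\big]+O(\Omega^{-2}).\tag{A12}$$

Let $u,v$ be real unit vectors. Since $2n\ge4$, there is a real unit vector $w$ with $u^\top Jw=v^\top Jw=0$. Choose

$$C_1=uu^\top-ww^\top,\qquad C_2=vv^\top-ww^\top .$$

Then $C_1JC_2-C_2JC_1=(u^\top Jv)(uv^\top+vu^\top)$, and the trace in Eq. (A12) equals

$$(u^\top Jv)(u^\top Yv),\qquad Y:=Z\Pi J-J\Pi Z .$$

If $Y\ne0$, this product of nonzero polynomials is nonzero for some $u,v$. Take $|\Omega|$ large, with the sign that makes Eq. (A12) negative, and then take $\epsilon$ small. This gives $\bar p>p_{\rm st}$. It remains to exclude $Y=0$.

*Step 4: rigidity.* Suppose that $Z\Pi J=J\Pi Z$. Multiplying by $J$ on both sides gives $JZ\Pi=\Pi ZJ$. With Eq. (A11),

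$$mZJ=Z(JZ\Pi)Z-Z\Pi J=Z\Pi ZJZ-J\Pi Z=mJZ .$$

So $Z$ commutes with $J$. The same two identities now give $Z[\Pi,J]+[\Pi,J]Z=0$. Since $Z>0$, this forces $[\Pi,J]=0$, and then $[\Pi,Z]=0$. Equation (A11) becomes

$$\Pi=m\,(Z^2-I)^{-1}.$$

Let $M_{\rm a}=\frac12(M+JMJ)$ denote the part of a matrix $M$ that anticommutes with $J$. The matrix $A_{\rm a}=-JH_{\rm a}$ is symmetric. Choose a real orthonormal eigenbasis of $Z$, with eigenvalues $x_i$. These are symplectic eigenvalues, so $0<x_i^2-1\le\delta$.

Let $a_{ij}$, $d_{ij}$, and $r_{ij}$ be the entries of $A_{\rm a}$, $D_{\rm a}$, and $g(C_\star)_{\rm a}$ in this basis, and put $\pi_i=m/(x_i^2-1)$. The anticommuting parts of $F(Z)=0$ and of Eq. (A10) are

$$(x_i+x_j)a_{ij}+d_{ij}=(1+x_ix_j)r_{ij},\qquad(\pi_i+\pi_j)a_{ij}=(\pi_ix_i+\pi_jx_j)r_{ij}.$$

Eliminating $r_{ij}$ gives

$$d_{ij}=-\gamma_{ij}a_{ij},\qquad\gamma_{ij}=\frac{2(x_i^2-1)(x_j^2-1)}{(x_i+x_j)(x_ix_j-1)} .$$

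Since $(x_ix_j-1)^2\ge(x_i^2-1)(x_j^2-1)$, we have $0<\gamma_{ij}\le\delta$.

If $D_{\rm a}=0$, then $A_{\rm a}=0$ and the network is phase insensitive, contrary to assumption. If $D_{\rm a}\ne0$, then $\|D_{\rm a}\|_F\le\delta\|A_{\rm a}\|_F$ in the Frobenius norm, which is false for large $g$. Hence $Y\ne0$. ∎

### G. Proposition 6

For small $\lambda>0$, take

$$\hat H/\hbar=\tfrac12(\hat X_1^2+\hat P_1^2)+\tfrac14(\hat X_2^2+\hat P_2^2)+\lambda\hat X_1\hat X_2,$$

$$\eta=1,\quad g=\kappa_1=\kappa_2=\lambda^4,\quad2\kappa_1\zeta_1=\lambda^3,\quad2\kappa_2\zeta_2=\lambda,\quad s_1=s\ge0,\quad s_2=0 .$$

We work in the unsqueezed coordinates $(X_1,P_1,X_2,P_2)$, with basis $e_1,\dots,e_4$. There $D=\operatorname{diag}(\lambda^3,\lambda^3,\lambda,\lambda)$ and $A=A_0-\lambda^4I$, where $A_0$ generates the Hamiltonian flow. The matrix $gC$ in Eq. (3) is replaced by a matrix $R\ge0$. Its entry $R_{11}$ can be as large as $ge^{2s}$, while its block on $e_2,e_3,e_4$ has norm at most $g$.

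*Stationary mixtures.* If $Z$ is stationary, then $W=Z^{-1}$ satisfies

$$WA+A^\top W+W(D+JRJ^\top)W=R .$$

Suppose that $(\sigma-A)x=f+JR\xi$ for complex vectors $x,f,\xi$ and a scalar $\sigma$. Evaluating the last equation on $x$ and completing squares gives

$$2(\operatorname{Re}\sigma)\,x^\dagger Wx\le x^\dagger Rx+f^\dagger D^{-1}f+\xi^\dagger R\xi .\tag{A13}$$

We take $\operatorname{Re}\sigma=\lambda^{3/2}$ and distinguish two cases.

If $R_{11}\le1$, let $x$ be a unit eigenvector of $A_0$ whose eigenvalue $i\operatorname{Im}\sigma$ is near $i/2$. Its first two components are $O(\lambda)$. Take $\xi=0$ and $f=(\lambda^{3/2}+\lambda^4)x$.

If $R_{11}>1$, let $x=(0,0,1,i)^\top/\sqrt2$ and $\operatorname{Im}\sigma=1/2$. Then

$$(\sigma-A)x=(\lambda^{3/2}+\lambda^4)x+\lambda e_2/\sqrt2 .$$

Take $\xi=\lambda e_1/(\sqrt2R_{11})$. Since $Je_1=e_2$ and $|R_{1j}|\le\sqrt{gR_{11}}$ for $j>1$, we obtain $f=(\lambda^{3/2}+\lambda^4)x+O(\lambda^3)$.

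In both cases the right side of Eq. (A13) is $O(\lambda^2)$, and $|x^\dagger\Lambda x|\to1$. Williamson's theorem gives $|x^\dagger\Lambda x|\le\nu_2\,x^\dagger Wx$. Therefore

$$p_{\rm st}\le1/\nu_2=O(\lambda^{1/2}),$$

uniformly in $s$.

*A periodic protocol.* The normal modes $a$ and $b$ have frequencies $\omega_a=1+O(\lambda^2)$ and $\omega_b=\frac12+O(\lambda^2)$. They are related to the original coordinates by a symplectic matrix $I+O(\lambda)$, with

$$X_1=[1+O(\lambda)]\,X_a-\tfrac43\lambda\,[1+O(\lambda)]\,X_b .$$

Use the symplectic coordinates $(X,P,X_b,P_b)$, where $X=X_a/\lambda$ and $P=\lambda P_a$. In each period of length $(\pi+\lambda^2)/\omega_a$, measure $\hat X_1$ for a time $1/(\lambda^2ge^{2s})$ and measure $\hat P_1$ for the rest. We let $s\to\infty$ first, and then $\lambda\to0$.

As $s\to\infty$, the measurement of $\hat P_1$ has vanishing effect. The measurement of $\hat X_1$ becomes an instantaneous pulse of unit strength on $X_1/\lambda$. As $\lambda\to0$, this quadrature tends to $X-\frac43X_b$, whose coefficient vector is $\ell=(1,0,-\frac43,0)^\top$.

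The drift over one period tends to a symplectic matrix $S$ that maps $(X,P)$ to $(-X-P,-P)$ and rotates mode $b$ by $\pi/2$. In normal coordinates, the diagonal blocks of $D$ are $O(\lambda^3)$ and $O(\lambda)$. The noise accumulated within a period is thus $O(\lambda)$ in the rescaled coordinates, also in the interaction picture. The period map therefore converges, locally in $C^1$, to

$$\Phi(Z)=S\big[(Z^{-1}+\ell\ell^\top)^{-1}+J\ell\ell^\top J^\top\big]S^\top .$$

No eigenvector of $S$ is annihilated by $\ell^\top$, so $(S,\ell^\top)$ is observable. Since $S$ is symplectic, $(S,SJ\ell)$ is then controllable. Under these two conditions, a discrete Riccati map has a unique positive fixed point, which attracts every initial covariance and at which the derivative has spectral radius below one [20]. The map $\Phi$ preserves pure states, so its fixed point has determinant one.

For small $\lambda$ and sufficiently large $s$, the true period map has a nearby fixed point. Between pulses, $\det Z_t$ stays close to one, because the Hamiltonian flow preserves it and the noise and damping are small. During the pulses, whose duration vanishes, it stays bounded. Hence $\bar p\to1$ while $p_{\rm st}\to0$. ∎
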